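# Sharp Limits of Pathwise Hessians in Differentiable Calibration of Queues with Gamma Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable calibration fits a stochastic simulator with pathwise gradients and builds a confidence set from the pathwise Hessian. A simulator can be represented through many reference measures, and a good choice makes the gradient unbiased. We determine what this freedom can do for the Hessian.

Consider an output that is a maximum of linear functions of independent Gamma inputs, under a condition on the shapes that exponential inputs always meet. Over all smooth representations of the inputs, the infimum of the bias in the Hessian of the mean is an electrical energy on the graph of linear pieces. For the average waiting time in an M/M/1 queue, no smooth representation removes more than half of the usual bias, and one half is sharp. In long runs at load $\rho<1$, the removable fraction lies asymptotically between $\frac{(1-\rho)^2}{2(1+\rho)}$ and $\frac{(1-\rho)^2}{2(1+\rho^2)}$.

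We then study Gaussian kernel score calibration of single-server queues whose two Gamma shapes sum to more than one. Under every regular representation, even one that bypasses the Lindley recursion, the pathwise confidence set asymptotically undercovers for targets arbitrarily close to the model.

## 1 INTRODUCTION

Stochastic simulators of service systems must often be fitted to output data, such as average waiting times. The fit is rarely exact. The parameter of interest is then the one that brings the simulated output closest to the target, and a confidence set for it depends on the curvature of the fitting criterion.

Su and Klabjan (2025) minimize a kernel score and estimate this curvature by differentiating sample paths twice. For G/G/1 queues, they secure unbiased gradients by choosing the reference measure of the simulator. Their confidence set requires further second-order conditions, which they describe as hard to verify and hope to simplify. We ask whether some choice of reference measure also makes the Hessian unbiased and, if not, how close it can come.

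**Notation and Setting** Our main example is the queue
$$W_0=0,\qquad W_j=(W_{j-1}+S_j-T_j)^+,\qquad Y=\frac1{N-N_0}\sum_{j=N_0+1}^N W_j, \tag{1}$$
with burn-in $0\le N_0<N$. The service times $S_j$ and interarrival times $T_j$ are independent Gamma variables with shapes $a,b$ and scales $\theta_1,\theta_2$. We always assume $\gamma:=a+b>1$. The fitted models of Su and Klabjan have $\gamma=2$ or $\gamma=3/2$. The parameter $\theta\in(0,\infty)^p$ is either $\theta_1$ or $(\theta_1,\theta_2)$, and $P_\theta$ is the law of $Y$.

A *representation* consists of a seed $Z$, drawn from a reference measure, and maps $G_\theta$ with $G_\theta(Z)\sim P_\theta$. The bias of its pathwise Hessian for a function $f$ is
$$\mathcal B(f)=\nabla^2\,\mathbb E f(G_\theta(Z))-\mathbb E\,\nabla^2 f(G_\theta(Z)).$$
Unless indicated otherwise, derivatives are in $\theta$ and are evaluated at a fixed point $\theta_0$. The usual *scale representation* multiplies unit-scale Gamma seeds by their scales.

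**Contribution and Outline** Our first result identifies the infimum of $\mathcal B(\mathrm{id})$, the bias for the mean, over all smooth representations of the inputs (Theorem 2.3). These representations may couple the inputs of all customers in any way. Our second result shows that, for the queue, they remove at most a fraction $1/\gamma$ of the bias of the scale representation. For long M/M/1 runs in heavy traffic they remove almost none of it (Theorem 2.4).

Our third result concerns coverage under the Gaussian kernel (Theorem 2.7). Every regular representation undercovers for some nearly exact targets. When $p=1$ and $N\ge2$, changing the representation alone can give any nondegenerate inexact target any limiting coverage in $(0,1]$.

Section 1.1 reviews earlier work. Section 2 states the results, Section 3 illustrates them, and Section 4 concludes. All proofs are in the Supplementary Material.

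### 1.1 Literature Review

Briol et al. (2019) study minimum MMD estimators for generative models, and Bińkowski et al. (2018) prove unbiasedness of pathwise gradients for piecewise analytic networks. Su and Klabjan (2025) treat inexact simulators. Our results do not contradict their theorems, whose hypotheses exclude kinks near the optimum. They show that changing the reference measure cannot extend the coverage guarantee to the queue (1) for all nearby targets. The role of model curvature in the asymptotic variance under misspecification is familiar from Hall and Inoue (2003).

The closest work is in perturbation analysis. First-order pathwise estimates are consistent for single-server queues (Suri and Zazanis, 1988). It is classical that second derivatives under the usual representation need a boundary correction (Fu and Hu, 1993; Zazanis and Suri, 1994). Fu (2026) supplements automatic differentiation of this queue using the Leibniz rule. These works correct a given representation, and our Lemma A.1 is a boundary formula of the same kind. We know of no earlier lower bound on the second-order bias that holds over all representations.

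We borrow two ideas from elsewhere. Jankowiak and Obermeyer (2018) use the nonuniqueness of the velocity field of a family of distributions to reduce gradient variance, and our upper bound uses the same freedom. Our lower bound is a Kantorovich duality argument. Its graph Laplacian is, up to sign, the Hessian of the dual objective in semi-discrete optimal transport (Kitagawa et al., 2019).

## 2 METHODOLOGY

### 2.1 Setting and Formal Model

**Piecewise Linear Simulators** Let the input consist of $d$ independent Gamma variables with fixed shapes $a_1,\dots,a_d$. Each scale is either fixed or a coordinate of $\theta$. Write $q$ for the input density at $\theta_0$ on $\mathcal O=(0,\infty)^d$. The output is
$$h(x)=\max_{i\in I}c_i\cdot x,$$
where $I$ is a finite set of integers. The *cell* $C_i\subset\mathcal O$ is the set where $i$ is the only maximizer, and we take every cell to be nonempty. The *face* $F_{ij}\subset\mathcal O$ is the set where the maximizers are exactly $i$ and $j$.

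**Assumption 2.1.** For all $i\ne j$, the shapes of the coordinates in which $c_i$ and $c_j$ differ sum to more than one.

Since cells are nonempty, $c_i-c_j$ has entries of both signs. The assumption therefore always holds for exponential inputs, as in completion times of exponential activity networks. It also holds for (1). There, $W_j$ is a maximum of partial sums, and every $c_i\cdot x$ is a linear combination of the differences $S_j-T_j$.

**Assumption 2.2 (Smooth Representation).** We have $G_\theta=h(\xi_\theta)$, where $\xi_\theta=\xi_\theta(Z)$ has the input law at $\theta$. On a ball $\mathcal N$ around $\theta_0$, the map $\theta\mapsto\xi_\theta$ is almost surely $C^2$, and
$$\mathbb E\sup_{\theta\in\mathcal N}\left(\|\nabla\xi_\theta\|^2+\|\nabla^2\xi_\theta\|\right)<\infty.$$

The seed space is arbitrary. The scale representation is smooth. Its output paths are piecewise linear in $\theta$, so its bias $\mathcal B(\mathrm{id})$ is the whole matrix $\nabla^2\mathbb E_\theta Y$.

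### 2.2 New Results on the Least Bias

Let $\pi_i(\theta)$ be the probability of $C_i$, and let $J$ be the matrix with rows $\nabla\pi_i^T$. On the faces define the measure
$$d\sigma=\frac{q\,dS}{\|c_i-c_j\|}\quad\text{on }F_{ij},$$
where $dS$ is surface area. Let $\mathcal L$ be the graph Laplacian with $\phi^T\mathcal L\phi=\sum_{i<j}\sigma(F_{ij})(\phi_i-\phi_j)^2$, and let $\mathcal L^+$ be its pseudoinverse.

**Theorem 2.3 (Least Bias).** *Under Assumption 2.1, every smooth representation satisfies*
$$\mathcal B(\mathrm{id})\succeq\mathcal R:=J^T\mathcal L^+J.$$
*There is a sequence of smooth representations along which $\mathcal B(\mathrm{id})\to\mathcal R$. Moreover, $e^T\mathcal Re=0$ if and only if $Je=0$.*

See Section A.3 for the proof. When the cell probabilities change, paths must cross faces, and each crossing creates a kink that automatic differentiation misses. View the cells as nodes of an electrical network with conductances $\sigma(F_{ij})$. Then $e^T\mathcal Re$ is the least energy of a current with sources $Je$.

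For the queue, define for $r=0,1,2$
$$M_r=\sum_{l=1}^N l^{\,r-1}\,\Omega_l\,\frac{\Gamma(l\gamma-1)}{\Gamma(la)\Gamma(lb)}\,z^l,\qquad \Omega_l=\min\Big\{1,\frac{N-l+1}{N-N_0}\Big\},\qquad z=\frac{\theta_1^b\theta_2^a}{(\theta_1+\theta_2)^\gamma}.$$

**Theorem 2.4 (Single-Server Queue).** *For the queue (1) with $\gamma>1$, we have $\mathcal R=(1-\tau)\nabla^2\mathbb E_\theta Y\neq0$, where*
$$\frac{\gamma M_1-M_0}{\gamma(\gamma M_2-M_1)}\le\tau\le\frac{M_1}{\gamma M_2}\le\frac1\gamma. \tag{2}$$
*If $N=1$, then $\tau=1/\gamma$. For fixed $N_0$ and $N$, $\tau\to1/\gamma$ as $\theta_1/\theta_2\to0$. If $a=b=1$ and $\rho=\theta_1/\theta_2<1$, then for any choice of burn-in,*
$$\frac{(1-\rho)^2}{2(1+\rho)}\le\liminf_{N\to\infty}\tau\le\limsup_{N\to\infty}\tau\le\frac{(1-\rho)^2}{2(1+\rho^2)}. \tag{3}$$

See Section A.4 for the proof. Thus $\tau$ is the supremum of the fraction of the usual bias that a smooth representation can remove. Because gradients are unbiased, $\mathcal B$ transforms by congruence under a change of parameters. The same $\tau$ therefore applies when the model is written in rates.

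### 2.3 New Results on the Confidence Set

Consider the queue (1), a compact set $\Theta\subset(0,\infty)^p$ with $\theta_0$ in its interior, and the kernel $k(x,y)=e^{-(x-y)^2/(2s^2)}$. The bandwidth $s$ does not depend on the data. The target $P_\star$ is a law on $[0,\infty)$. Put
$$\mu_\theta(x)=\int k(x,y)P_\theta(dy),\qquad L(\theta)=\int\mu_\theta\,dP_\theta-2\int\mu_\theta\,dP_\star,$$
and let $H=\nabla^2L$, $\psi=\nabla\mu_\theta$ and $\Sigma=4\operatorname{Cov}_{P_\star}(\psi)$. We call $P_\star$ *admissible* if $\theta_0$ is the unique minimizer of $L$ on $\Theta$ and both $H$ and $\Sigma$ are positive definite.

We recall the procedure of Su and Klabjan. Given i.i.d. data $X_1,\dots,X_m\sim P_\star$, the estimator $\hat\theta$ minimizes $L$ with $P_\star$ replaced by the empirical law. With $n$ fresh seeds, $\hat H$ is the Hessian at $\hat\theta$ of
$$\frac1{n(n-1)}\sum_{i\ne j}k(G_\theta(Z_i),G_\theta(Z_j))-\frac2{mn}\sum_{i,j}k(G_\theta(Z_j),X_i). \tag{4}$$
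The matrix $\hat\Sigma$ is four times the sample covariance of the vectors $\hat\psi_i=n^{-1}\sum_j\nabla k(G_\theta(Z_j),X_i)|_{\hat\theta}$. For $\alpha\in(0,1)$, the confidence set is
$$\mathrm{CS}=\big\{\theta\in\Theta:\ m\|\hat\Sigma^{-1/2}\hat H(\theta-\hat\theta)\|^2\le\chi^2_{1-\alpha}(p)\big\}.$$

We now allow representations that need not generate the inputs at all.

**Assumption 2.5 (Regular Representation).** There are a ball $\mathcal N$ around $\theta_0$ and a square-integrable $\Lambda(Z)$ such that $\theta\mapsto G_\theta(Z)$ is $\Lambda$-Lipschitz on $\mathcal N$. For each $\theta\in\mathcal N$, this path is almost surely $C^2$ on a seed-dependent neighborhood of $\theta$, with $\|\nabla^2G_\theta\|\le\Lambda^2$.

Every smooth representation is regular.

**Proposition 2.6 (Limiting Coverage).** *For a regular representation and an admissible target, put $f=\mu_{\theta_0}-\int k(\cdot,x)P_\star(dx)$ and $H_G=H-2\mathcal B(f)$. As $m,n\to\infty$,*
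$$\mathbb P(\theta_0\in\mathrm{CS})\to\mathbb P\big(\|\Sigma^{-1/2}H_GH^{-1}\Sigma^{1/2}\zeta\|^2\le\chi^2_{1-\alpha}(p)\big),\qquad\zeta\sim N(0,I_p). \tag{5}$$

See Section A.5 for the proof. An exact model has $f=0$ and nominal coverage, so the following failures cannot be seen with exact models.

**Theorem 2.7 (Coverage under Model Inexactness).** *In the setting of this section, the following hold.*

1. *For every regular representation and every bandwidth, there are admissible targets, arbitrarily close to $P_{\theta_0}$ in total variation, with limiting coverage strictly below $1-\alpha$.*
2. *Let $p=1$. For every regular representation and every $\varepsilon>0$, there is a sequence of bandwidths $s\to0$, and for each an admissible target within total variation $\varepsilon$ of $P_{\theta_0}$, with limiting coverage $O(s)$.*
3. *Let $p=1$ and $N\ge2$. For every bandwidth and every admissible $P_\star\ne P_{\theta_0}$, each number in $(0,1]$ is the limiting coverage under some smooth representation.*

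See Section A.6 for the proof. Parts 1 and 2 come from the atom of $Y$ at zero. Its mass changes with $\theta$ while the density next to it is bounded. Paths must therefore enter the atom at positive speed and stop abruptly.

## 3 NUMERICAL ILLUSTRATIONS

The values in this section come from closed forms, not from simulation.

**One Waiting Time** Take $N=1$ and $a=b=\theta_2=1$. The mean is $\theta^2/(1+\theta)$, with second derivative $2(1+\theta)^{-3}$. There are two cells. One has probability $(1+\theta)^{-1}$, and the conductance between them is also $(1+\theta)^{-1}$. Hence $\mathcal R=(1+\theta)^{-3}$, exactly half of the curvature.

**Long Runs** Table 1 evaluates (3). The load $5/6$ is that of the first experiment of Su and Klabjan. In long runs at this load, more than 99% of the bias for the mean survives every smooth representation.

*Table 1: Limiting bounds on the removable fraction $\tau$ for the M/M/1 queue.*

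| $\rho$ | 0.2 | 0.5 | 5/6 | 0.95 |
|---|---|---|---|---|
| Lower bound | 0.267 | 0.083 | 1/132 | 0.00064 |
| Upper bound | 0.308 | 0.100 | 1/122 | 0.00066 |

## 4 CONCLUSION

For maxima of linear functions of Gamma inputs satisfying Assumption 2.1, we have found the exact limit of what a smooth change of representation can do for the pathwise Hessian of the mean. For the queue (1) and a Gaussian kernel, no regular representation makes the pathwise confidence set valid for all nearby admissible targets.

The quantitative bounds concern the mean. Part 1 of Theorem 2.7 does not bound the coverage error away from zero uniformly over windows or representations. The targets in parts 1 and 2 are general laws on $[0,\infty)$.

The estimator $\hat\theta$ itself remains asymptotically normal, so any consistent estimate of $H$ restores coverage. Our lower bounds do not apply to boundary corrections, likelihood ratios, or the finite differences that Su and Klabjan use in their one-parameter experiments. A natural next question is whether $\tau$ has a closed-form limit in (3).

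## A SUPPLEMENTARY MATERIAL

### A.1 Known Results

We use the following standard facts.

* **De Rham's theorem** (Temam, 1977, Chapter I, Proposition 1.1). A vector distribution on an open set that annihilates all divergence-free $C_c^\infty$ fields is the gradient of a distribution. If this gradient is a locally finite measure, the latter distribution is a locally integrable function.
* **Young's inequality.** If $t_r\ge1$ and $\sum_r(1-1/t_r)=1$, then $\|f_1*\cdots*f_l\|_\infty\le\prod_r\|f_r\|_{t_r}$.
* **The cycle lemma** (Feller, 1971, Section XII.6). If $l$ numbers sum to zero and their $l$ partial sums are distinct, exactly one cyclic shift has all proper partial sums positive.
* **Smoothness of exponential families.** The input density is a $C^\infty$ function of $\theta$ in $L^1$, also with polynomial weights. Hence $P_\theta$ is smooth in total variation, and its derivatives are absolutely continuous with respect to $P_\theta$.

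### A.2 A Second-Order Expansion

Let $\xi\sim q$, and let $\iota$ be the smallest index maximizing $c_i\cdot\xi$. For a family $g=(g_i)_{i\in I}$, write $\Delta g=g_i-g_j$ on $F_{ij}$, where $i<j$.

**Lemma A.1.** *Let Assumption 2.1 hold. Let $g_i^\epsilon$ and $\varrho^\epsilon$ be measurable functions on $\mathcal O$ that converge locally uniformly, as $\epsilon\to0$, to continuous functions $g_i$ and $\varrho$. Suppose $|g_i^\epsilon(x)|\le C(1+\|x\|)$ and $|\varrho^\epsilon|\le C$. Put*
$$R_\epsilon=\max_i\{c_i\cdot\xi+\epsilon g_i^\epsilon(\xi)\}-\{c_\iota\cdot\xi+\epsilon g^\epsilon_\iota(\xi)\}.$$
*Then $\int(1+\|x\|)^2d\sigma<\infty$ and*
$$\epsilon^{-2}\,\mathbb E[\varrho^\epsilon(\xi)R_\epsilon]\to\frac12\int\varrho\,(\Delta g)^2\,d\sigma.$$

*Proof.* Changing the sign of $g$ allows us to take $\epsilon>0$. Let $\chi(x)=\prod_r\chi_0(x_r)$, where $\chi_0:(0,\infty)\to[0,1]$ is continuous with compact support.

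No three of the $c_i$ are collinear, since the middle one would have an empty cell. On the support of $\chi$, the set where three linear forms are within $O(\epsilon)$ of each other thus has volume $O(\epsilon^2)$. It contributes $O(\epsilon^3)$ to $\mathbb E[\chi\varrho^\epsilon R_\epsilon]$. Off this set,
$$R_\epsilon=\big(\epsilon(g^\epsilon_j-g^\epsilon_i)-(c_i-c_j)\cdot\xi\big)^+,$$
where $i$ and $j$ index the largest and second largest forms. Substitute $(c_i-c_j)\cdot x=\epsilon t$. By dominated convergence, the ordered pair $(i,j)$ contributes
$$\epsilon^2\int_{F_{ij}}\chi\varrho\int_0^\infty(g_j-g_i-t)^+\,dt\,d\sigma+o(\epsilon^2).$$
Summing over ordered pairs proves the limit with $\chi\varrho$ in place of $\varrho$.

To remove the cutoff, put $D(x)=\prod_r(1+x_r)$ and $U_{ij}=(c_i-c_j)\cdot\xi$. For constants $C',C''$,
$$0\le R_\epsilon\le\sum_{i\ne j}(C'\epsilon D-|U_{ij}|)^+\le C''\sum_{i\ne j}\frac{\epsilon D^3}{1+U_{ij}^2/\epsilon^2}.$$
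So $\epsilon^{-2}\mathbb E[(1-\chi)R_\epsilon]$ is at most a constant times the largest supremum of the density of a $U_{ij}$ under the measure $(1-\chi)D^3q\,dx$. Since $1-\chi\le\sum_r(1-\chi_0(x_r))$, this measure is dominated by a sum of $d$ product measures.

Let $\bar a>1$ be the total shape of the coordinates in $U_{ij}$, and set $1-1/t_r=a_r/\bar a$ for those coordinates. There are at least two of them, so $t_r<\infty$. Their weighted Gamma densities lie in $L^{t_r}$, because $1-1/t_r<a_r$. For each product measure, Young's inequality bounds the density of $U_{ij}$ by a constant times these norms and the $L^1$ norms of the other factors. One factor contains $1-\chi_0$, and its norm tends to zero as $\chi_0\uparrow1$.

The cutoff error therefore vanishes uniformly in $\epsilon$. Taking $\varrho=1$ and $g_i=i(1+\|x\|)$ gives the integrability claim by monotone convergence. The general limit follows by dominated convergence. ∎

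### A.3 Proof of Theorem 2.3

Fix a direction $e\in\mathbb R^p$. In the scale representation, the input at $\theta_0+\epsilon e$ is $\xi+\epsilon v_e(\xi)$, where $v_e(x)$ is linear in both $e$ and $x$. Put $u_e=\Delta c\cdot v_e$. Inner products and norms of functions on faces are those of $L^2(\sigma)$. Let $\Pi$ be the orthogonal projection onto $\{\Delta\phi:\phi\in\mathbb R^I\}$.

For $\phi\in\mathbb R^I$, define
$$\Psi_\phi(\epsilon)=\mathbb E\max_i\{c_i\cdot\xi_{\theta_0+\epsilon e}-\epsilon\phi_i\}.$$
This depends only on the input law, so we may compute it in the scale representation. Lemma A.1 gives it a second-order expansion at zero, in which the coefficient of $\epsilon^2/2$ is $\|u_e-\Delta\phi\|^2$. In particular, $e^T\nabla^2\mathbb E_\theta Y\,e=\|u_e\|^2$.

We shall use the following observation twice. Suppose one function lies above another on both sides of zero, they agree at zero, and both have second-order expansions there. Then their linear coefficients agree and their quadratic coefficients are ordered.

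**Step 1: the projection.** Evaluate the maximum at the index that is active at $\theta_0+\epsilon e$. This gives
$$\Psi_\phi(\epsilon)\ge\Psi_0(\epsilon)-\epsilon\sum_i\phi_i\pi_i(\theta_0+\epsilon e).$$
Hence $\|u_e-\Delta\phi\|^2\ge\|u_e\|^2-2\phi^TJe$. Replace $\phi$ by $t\phi$ and let $t\to0$ from both sides to obtain
$$\langle u_e,\Delta\phi\rangle=\phi^TJe. \tag{6}$$
Consequently,
$$\|\Pi u_e\|^2=\max_\phi\{2\phi^TJe-\phi^T\mathcal L\phi\}=e^T\mathcal Re.$$
This maximum is zero exactly when $Je=0$.

**Step 2: the lower bound.** Take any smooth representation, and evaluate the maximum at the index $\iota$ that is active at $\theta_0$:
$$\Psi_\phi(\epsilon)\ge\mathbb E[c_\iota\cdot\xi_{\theta_0+\epsilon e}]-\epsilon\,\mathbb E\phi_\iota.$$
Almost surely, $\xi_{\theta_0}$ lies in a cell, so $G_\theta=c_\iota\cdot\xi_\theta$ near $\theta_0$. By Assumption 2.2, the right side has second derivative $e^T\mathbb E[\nabla^2G_\theta]e$ at zero. Therefore
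$$e^T\mathbb E[\nabla^2G_\theta]e\le\min_\phi\|u_e-\Delta\phi\|^2=\|u_e\|^2-\|\Pi u_e\|^2.$$
This is $e^T\mathcal B(\mathrm{id})e\ge e^T\mathcal Re$.

**Step 3: stirred representations.** Let $\mathcal W$ be the space of fields $w\in C_c^\infty(\mathcal O;\mathbb R^d)$ with $\operatorname{div}(qw)=0$. The flow of such a field preserves $q$. Given $w_1,\dots,w_p\in\mathcal W$, start from $\xi$ and run the flow of each $w_r$ in turn for time $(\theta-\theta_0)_r$. Then rescale the coordinates from their scales at $\theta_0$ to those at $\theta$.

This is a smooth representation. Its velocity in direction $e$ is $v_e+w_e$, where $w_e=\sum_re_rw_r$. We claim that, for $f\in C^2$ with bounded $f'$ and $f''$,
$$e^T\mathcal B(f)e=\int f'(h)\,(u_e+\Delta c\cdot w_e)^2\,d\sigma. \tag{7}$$
Write $\xi_\epsilon=\xi_{\theta_0+\epsilon e}$ and $g_i^\epsilon=c_i\cdot(\xi_\epsilon-\xi)/\epsilon$. Then
$$f(h(\xi_\epsilon))-f(c_\iota\cdot\xi_\epsilon)=\varrho^\epsilon R_\epsilon,\qquad\varrho^\epsilon=\int_0^1f'(c_\iota\cdot\xi_\epsilon+tR_\epsilon)\,dt.$$
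The expectation of the left side is $C^2$ in $\epsilon$, with second derivative $e^T\mathcal B(f)e$ at zero. Since $\varrho^\epsilon\to f'(h)$ locally uniformly, Lemma A.1 proves (7).

**Step 4: approaching the bound.** Suppose $g\in L^2(\sigma)$ is orthogonal to $\Delta c\cdot w$ for every $w\in\mathcal W$. Put $n_{ij}=(c_i-c_j)/\|c_i-c_j\|$. The locally finite vector measure $\sum_{i<j}g\,n_{ij}\,dS|_{F_{ij}}$ annihilates every divergence-free test field, since each such field has the form $qw$.

By de Rham's theorem, this measure is the gradient of a locally integrable function. That function equals a constant $\phi_i$ on each cell, because cells are open, convex and contain no faces. Its gradient on $F_{ij}$ is then $(\phi_i-\phi_j)n_{ij}\,dS$. Thus $g=\Delta\phi$.

It follows that the closure of $\{\Delta c\cdot w:w\in\mathcal W\}$ contains the kernel of $\Pi$. For the $r$-th coordinate direction $e$, choose fields $w_r$ with $\Delta c\cdot w_r\to\Pi u_e-u_e$. By linearity and (7), $e^T\mathcal B(\mathrm{id})e\to\|\Pi u_e\|^2$ for every $e$. ∎

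### A.4 Proof of Theorem 2.4

**The faces.** Write $Y=\sum_i\omega_iW_i$ and $U_j=W_{j-1}+S_j-T_j$. Call a *piece* the set of inputs with a given sign pattern of $(U_1,\dots,U_N)$ that has exactly one zero, say $U_j=0$. Let $j-l$ be the last index before $j$ at which $W$ vanishes. Near the piece, $U_j$ is the sum of $S_i-T_i$ over the block $j-l<i\le j$, and
$$h=\text{a linear function}+\kappa\,U_j^+,\qquad\kappa=\sum_{i\ge j}\omega_i\,\mathbf 1\{U_{j+1},\dots,U_i>0\}.$$
Patterns with two or more zeros lie in subspaces of codimension two. Up to null sets, the faces are therefore unions of pieces with $\kappa>0$.

Orient each piece toward $U_j>0$. On it, the total service time and the total interarrival time of the block have a common value $R$, and
$$d\sigma=\frac{q\,dS}{\kappa\sqrt{2l}},\qquad u_e=\kappa\delta R,\qquad\delta=\frac{e_1}{\theta_1}-\frac{e_2}{\theta_2},$$
with $e_2=0$ if $p=1$. All the $u_e$ are multiples of one nonzero function. Hence $\mathcal R=(1-\tau)\nabla^2\mathbb E_\theta Y$, where
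$$\tau=\min_\phi\frac{\|u_e-\Delta\phi\|^2}{\|u_e\|^2}\qquad(\delta\ne0).$$

**The law of $R$.** Multiplying all inputs of the block by a positive number preserves the piece. The block coordinates range over a cone of dimension $2l-1$. On it, their density is $e^{-\eta R}$ times a homogeneous function of degree $l\gamma-2l$, where $\eta=1/\theta_1+1/\theta_2$. Under $\sigma$ normalized on the piece, $\eta R$ is therefore a unit-scale Gamma variable with shape $l\gamma-1$.

**The weights.** Let $\varpi_l$ be the total of $\kappa^2\sigma$ over pieces with block length $l$. The inputs before, within and after the block are independent. Those before it contribute $\mathbb P(W_{j-l}=0)$. By the cycle lemma, those within it contribute $f_l/l$, where
$$f_l=\eta\,\frac{\Gamma(l\gamma-1)}{\Gamma(la)\Gamma(lb)}\,z^l$$
is the density of $\sum_{i\le l}(S_i-T_i)$ at zero. Those after it contribute $\sum_{i\ge j}\omega_i\mathbb P(K>i-j)$, where $K=\min\{i\ge1:W_i=0\}$. Thus
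$$\varpi_l=\frac{f_l}l\sum_{i\ge l}\omega_i\sum_{j=l}^i\mathbb P(W_{j-l}=0)\,\mathbb P(K>i-j)=\frac{f_l\,\Omega_l}l.$$
The inner sum is one, by decomposition over the last zero of $W$ up to time $i-l$. In particular, $\sum_ll^r\varpi_l=\eta M_r$.

**The bounds.** Normalize $e$ so that $\delta=\eta$. The second moment of $\eta R$ gives
$$\|u_e\|^2=\sum_l\varpi_l\,l\gamma(l\gamma-1)=\eta\gamma(\gamma M_2-M_1).$$
Every $\Delta\phi$ is constant on each piece, so the variance of $\eta R$ gives
$$\|u_e-\Delta\phi\|^2\ge\sum_l\varpi_l(l\gamma-1)=\eta(\gamma M_1-M_0).$$
This proves the lower bound in (2).

For the upper bound, let $\phi_i$ be the sum of the service coordinates of $c_i$. Then $\Delta\phi=\kappa l$ on each piece, so $\|\Delta\phi\|^2=\eta M_2$ and $\langle u_e,\Delta\phi\rangle=\eta(\gamma M_2-M_1)$. Projecting onto $\Delta\phi$ gives
$$\tau\le1-\frac{\gamma M_2-M_1}{\gamma M_2}=\frac{M_1}{\gamma M_2}\le\frac1\gamma.$$
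Both bounds equal $1/\gamma$ when only $l=1$ occurs. Both tend to $1/\gamma$ as $z\to0$.

Finally, let $a=b=1$ and $\rho<1$. Then $z=\rho/(1+\rho)^2<1/4$, and the ratio of Gamma functions is $\binom{2l-2}{l-1}$. Also $\Omega_l\le1$ and $\Omega_l\to1$ as $N\to\infty$. Integrating and differentiating $\sum_j\binom{2j}jz^j=(1-4z)^{-1/2}$ gives
$$\frac{M_0}z\to1+\rho,\qquad\frac{M_1}z\to\frac{1+\rho}{1-\rho},\qquad\frac{M_2}z\to\frac{(1+\rho)(1+\rho^2)}{(1-\rho)^3}.$$
Substitution in (2) proves (3). ∎

### A.5 Proof of Proposition 2.6

Each $\theta$-derivative of $\mu_\theta(x)$ is bounded on $\Theta\times\mathbb R$. The empirical criterion and its first two derivatives therefore converge uniformly in probability. So $\hat\theta$ is consistent, and a Taylor expansion of the first-order condition gives
$$\sqrt m(\hat\theta-\theta_0)\Rightarrow H^{-1}\Sigma^{1/2}\zeta.$$

The Lipschitz bound and dominated convergence give, throughout $\mathcal N$,
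$$\mathbb E[g'(G_\theta)\nabla G_\theta]=\nabla\!\int g\,dP_\theta\qquad\text{for }g\in C^1\text{ with bounded }g'. \tag{8}$$
Given the data, and when $\hat\theta\in\mathcal N$, each $\hat\psi_i$ thus has mean $\nabla\mu_\theta(X_i)|_{\hat\theta}$ and variance $O(1/n)$. Hence $\hat\Sigma\to\Sigma$ in probability.

Almost every path is $C^2$ near $\theta_0$, and the derivatives of $k$ are bounded and uniformly continuous. By dominated convergence, the Hessian of each summand of (4) is $L^1$-continuous at $\theta_0$, uniformly in the data. The seeds are independent of $\hat\theta$, so we may replace $\hat\theta$ by $\theta_0$ in $\hat H$ with error $o_P(1)$.

Write $Y=G_{\theta_0}$ and $V=\nabla G_\theta$, and use primes for an independent copy. The weak law for U-statistics gives
$$\hat H\to2\,\mathbb E[\partial_1\partial_2k(Y,Y')VV'^T]+2\,\mathbb E\nabla^2f(G_\theta).$$
On the other hand,
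$$H=2\iint k\,d(\nabla P_\theta)\,d(\nabla P_\theta)^T+2\nabla^2\!\int f\,dP_\theta.$$
The first terms agree by two applications of (8). So $\hat H\to H_G$ in probability. Slutsky's theorem proves (5), since the limiting quadratic form has no positive atom. ∎

### A.6 Proof of Theorem 2.7

Keep $Y$ and $V$ as above, and put $A=\nabla^2G_\theta$. Let $0$ index the cell where $h=0$, so that $\pi_0=\mathbb P(Y=0)\in(0,1)$. We first record four facts.

**(i)** On $(0,\infty)$, $P_\theta$ has a density bounded by a constant $\bar p$, uniformly for $\theta$ near $\theta_0$. Indeed, on every other cell, $Y$ is a nonzero linear combination of the independent variables $S_j-T_j$. These have bounded densities by Young's inequality.

**(ii)** $\partial_{\theta_1}\pi_0<0$ at every parameter. For the first coordinate direction $e$, (6) gives $\partial_{\theta_1}\pi_0=-\sum_j\int_{F_{0j}}c_j\cdot v_e\,d\sigma$. Each $c_j\neq0$ has nonnegative service coordinates that are not all zero, so $c_j\cdot v_e>0$. The piece $\{U_1,\dots,U_{N-1}<0=U_N\}$ shows that some $F_{0j}$ has positive measure.

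**(iii)** $V=0$ and $A=0$ almost surely on $\{Y=0\}$. Paths are nonnegative, so $V=0$ and $A\succeq0$ there. Suppose a diagonal entry of $A$, in direction $e$, were positive there with positive probability. Then $\liminf_{\epsilon\downarrow0}P_{\theta_0+\epsilon e}((0,\epsilon])>0$, contradicting (i).

**(iv)** $P_{\theta_0}$ is admissible. The mass $\pi_0$ depends only on $\theta_1/\theta_2$, and the mean is positive and homogeneous of degree one in $(\theta_1,\theta_2)$. With (ii), this shows that $\theta\mapsto P_\theta$ is injective and has linearly independent partial derivatives. The Gaussian kernel is strictly positive definite on finite signed measures, so $\theta_0$ is the unique minimizer and $H\succ0$. For $e\ne0$, the function $e\cdot\psi$ is analytic, nonzero and vanishes at infinity. It cannot be $P_{\theta_0}$-almost surely constant, so $\Sigma\succ0$.

Now let $P_\star=P_{\theta_0}+\nu$ be a probability measure with $\int\psi\,d\nu=0$. The perturbation changes $L$ by $-2\int\mu_\theta\,d\nu$. This term has zero gradient at $\theta_0$ and $C^2$ norm $O(\|\nu\|_{TV})$, uniformly in $s$. So $P_\star$ is admissible when $\nu$ is small. Writing $B(x)=\mathcal B(k(\cdot,x))$, we have
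$$H_G=H+2\int B\,d\nu. \tag{9}$$

**Part 1.** Let $H_0$ be the Hessian for the exact target, and put $\bar B=\operatorname{tr}(H_0^{-1}B)$. We claim that $\bar B$ is not in the span of $1$ and the coordinates of $\psi$ in $L^2(P_{\theta_0})$.

Otherwise, $\bar B-\beta\cdot\psi$ is almost surely constant for some $\beta$. It is analytic and vanishes at infinity, so it is zero on $\mathbb R$. It is also the convolution of a Gaussian with the distribution
$$\mathcal T(g)=\operatorname{tr}\big(H_0^{-1}\mathcal B(g)\big)-\beta\cdot\nabla\!\int g\,dP_\theta,$$
which is a sum of derivatives of finite measures. Taking Fourier transforms gives $\mathcal T=0$.

Choose $F\in C_c^\infty(\mathbb R)$ that is convex on $[0,\infty)$, with $F'(0)=-1$ and $F''(0)=0$. Put $g_\epsilon(y)=\epsilon F(y/\epsilon)$. As $\epsilon\downarrow0$, $g_\epsilon\to0$ uniformly, and $g_\epsilon'\to-\mathbf 1_{\{0\}}$ boundedly on $[0,\infty)$. By (iii),
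$$\mathcal T(g_\epsilon)=-\mathbb E\big[g_\epsilon''(Y)\,V^TH_0^{-1}V\big]+o(1).$$
By (i), $\mathbb Eg_\epsilon''(Y)\le\bar p$. By (8), $\mathbb E[g_\epsilon''(Y)V_1]\to-\partial_{\theta_1}\pi_0$. The Cauchy–Schwarz inequality and (ii) now give
$$\liminf_{\epsilon\downarrow0}\mathbb E[g_\epsilon''(Y)V_1^2]\ge\frac{(\partial_{\theta_1}\pi_0)^2}{\bar p}>0.$$
This contradicts $\mathcal T=0$ and proves the claim.

Let $r$ be the residual of $\bar B$ after projection onto that span. It is bounded and nonzero. Take $d\nu=t\,r\,dP_{\theta_0}$ with small $t>0$. By (9), the matrix in (5) is $I+tE+o(t)$, where $\operatorname{tr}E=2\int r^2dP_{\theta_0}>0$.

The map $Q\mapsto\mathbb P(\|Q\zeta\|^2\le\chi^2_{1-\alpha}(p))$ is smooth near $I$ and invariant under orthogonal conjugation. Its derivative at $I$ is thus a multiple of the trace. Scalar matrices show that the multiple is negative. The coverage is therefore below $1-\alpha$ for all small $t>0$.

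**Part 2.** We display the bandwidth as a subscript. Put $g(x)=e^{-x^2/2}$, and define
$$\lambda_s(\cdot)=s^{-1}\mathbb E[V^2;\,Y/s\in\cdot\,],\qquad u_s=\lambda_s*g.$$
As $s\to0$, uniformly in $x\ge0$,
$$sB_s(sx)=-u_s''(x)+o(1),\qquad\psi_s(sx)=\pi_0'\,g(x)+o(1). \tag{10}$$
For the first relation, the true second derivative in $B_s$ is bounded, and $\mathbb E[Ag'(Y/s-x)]\to0$ uniformly by (i), (iii) and integrability of $A$. For the second, $\partial_\theta P_\theta$ has an integrable density on $(0,\infty)$.

By (8), $s^{-1}\mathbb E[Vg(Y/s)]\to-\pi_0'\int_0^\infty g$. Cauchy–Schwarz and (i)–(iii) then give $\liminf_{s\to0}u_s(0)>0$. So there is a sequence $s\to0$ along which
$$u_{2s}(0)\le\tfrac32u_s(0), \tag{11}$$
since otherwise repeated halving of $s$ would send $u_s(0)$ to zero.

Put $\beta_s=B_s(0)/\psi_s(0)$ and $\tilde B_s=B_s-\beta_s\psi_s$. We claim that along this sequence,
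$$\liminf\,s\sup_{x\ge0}|\tilde B_s(x)|>0. \tag{12}$$
Suppose not, and pass to a subsequence where the expression tends to zero. Put $n_s=u_s(0)+u_s(1)+s|\beta_s|$, which is bounded away from zero. By (10), along a further subsequence, $u_s''/n_s\to\beta g$ uniformly on $[0,\infty)$, where $\beta=-\pi_0'\lim s\beta_s/n_s$.

Hence $u_s(x)/n_s\le C(1+x^2)$ for $x\ge0$. The same type of bound holds for $\lambda_s([x,x+1])/n_s$, because $\lambda_s([x,x+1])\le e^{1/2}u_s(x)$. We may therefore assume that $\lambda_s/n_s$ converges vaguely to a measure $\lambda$ on $[0,\infty)$, with convergence of all Gaussian integrals.

The function $u=\lambda*g$ is analytic, so $u''=\beta g$ on all of $\mathbb R$. It also vanishes at $-\infty$. The convolution of $\beta y^+dy$ with $g$ has both properties, so it equals $u$. Uniqueness of Laplace transforms gives $\lambda=\beta y^+dy$, and the definition of $n_s$ rules out $\beta=0$. But then
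$$\frac{u_{2s}(0)}{u_s(0)}\to\frac{\frac12\int_0^\infty y\,g(y/2)\,dy}{\int_0^\infty y\,g(y)\,dy}=2,$$
contrary to (11). This proves (12).

Choose $x_s\ge0$ with $|\tilde B_s(x_s)|\ge c/s$, where $c>0$ is independent of $s$. The function $\bar\psi_s=\psi_s/\psi_s(0)$ equals one at zero and vanishes at infinity. By (10), its values lie in $[-o(1),1+o(1)]$, and its mean under $P_{\theta_0}$ tends to $\pi_0$.

Put $r_0=\min(\pi_0,1-\pi_0)/2$. For small $s$ and $r\in\{0,r_0\}$, we can therefore build a probability measure $Q_r$ with $\int\psi_s\,d(Q_r-P_{\theta_0})=0$. It puts mass $r$ at $x_s$ and splits the rest between zero and a distant point. Since $\tilde B_s$ vanishes at zero and at infinity, we can arrange $\int\tilde B_s\,dQ_r=r\tilde B_s(x_s)+O(1)$. For one of the two values of $r$,
$$\Big|\int B_s\,d(Q_r-P_{\theta_0})\Big|=\Big|\int\tilde B_s\,d(Q_r-P_{\theta_0})\Big|\ge\frac{c\,r_0}{3s}.$$

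Take $\nu=t(Q_r-P_{\theta_0})$. For the exact target,
$$L(\theta)-L(\theta_0)\to(\pi_0(\theta)-\pi_0(\theta_0))^2\quad\text{in }C^2(\Theta)\text{ as }s\to0.$$
This holds because the densities of $P_\theta$ and its first two derivatives on $(0,\infty)$ form a compact subset of $L^1$. By (ii), one fixed $t\in(0,\varepsilon)$ makes $P_{\theta_0}+\nu$ admissible for all small $s$ in the sequence, with $H$ bounded. By (9), $|H_G|\ge c'/s$ for some $c'>0$. The limit in (5) is therefore $O(s)$.

**Part 3.** Since $P_\star\ne P_{\theta_0}$, the analytic function $f$ of Proposition 2.6 is nonconstant. The first-order condition and (8) give $\mathbb E[f'(Y)V]=0$. In the scale representation, $V>0$ on $\{Y>0\}$ and $V=0$ elsewhere. So $f'$ takes both signs on $(0,\infty)$.

Since $N\ge2$, the function $h$ takes every positive value on the piece $\{U_1=0<U_2,\dots,U_N\}$, which has $\kappa=1$. Choose a small ball in $\mathcal O$, centered on this piece, on which $f'(h)>0$. Let $\chi$ be a smooth bump supported in the ball and positive at its center. With a unit normal $\mathbf n$ and a unit tangent $\mathbf t$ to the piece, define
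$$qw=(\partial_{\mathbf t}\chi)\,\mathbf n-(\partial_{\mathbf n}\chi)\,\mathbf t.$$
Then $w\in\mathcal W$, and its normal component does not vanish identically on the piece.

For the representation stirred by $tw$, formula (7) makes $\mathcal B(f)$ a quadratic polynomial in $t$ with positive leading coefficient. A ball where $f'(h)<0$ gives one with negative leading coefficient. The two polynomials agree at $t=0$, so together they take every real value. Hence $H_G$ takes every real value while $H$ and $\Sigma$ stay fixed. By (5), the limiting coverage takes every value in $(0,1]$. ∎
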